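# Approximately convex distance functions and fractal curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngai and Penot related the approximate convexity of a distance function outside a set to its differentiability and to the continuity of the metric projection. We ask what these properties imply at the points of the set. For a single $C^\infty$ norm on $c_0$ we construct Jordan curves of every Hausdorff dimension in $(1,\infty]$ which have a continuous single-valued projection and a $C^\infty$ distance function on a punctured tube of fixed radius, but are nowhere intrinsically approximately convex. If a Banach space contains no copy of $c_0$ and its norm is $C^2$, then every closed set of finite topological dimension whose distance function is approximately convex on a punctured neighborhood is intrinsically approximately convex. Up to renorming, this characterizes the absence of $c_0$ among spaces with a $C^2$ norm. Two renormings of Hilbert space show that in the positive result $C^2$ cannot be replaced by $C^1$ and the restriction on the dimension cannot be dropped.

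*2020 Mathematics Subject Classification.* 49J52, 46B20, 41A65.

*Key words and phrases.* Approximately convex set, distance function, metric projection, positive reach, smooth norm, snowflake.

## 1. Introduction

A closed set is determined by its distance function, so smoothness of that function should be visible in the shape of the set. In Euclidean spaces this is the subject of Federer's theory of positive reach [12]. For instance, a Jordan curve with unique nearest points in a neighborhood is of class $C^{1,1}$ (see [22, Section 8]). The theory has been extended to Hilbert spaces ([7], [21]) and to uniformly convex, uniformly smooth spaces ([3], [4], [15]). In the latter setting, with a modulus of smoothness of power type, Ivanov and Lopushanski [16] proved that nearby points of a proximally smooth set are joined by rectifiable curves in the set.

Ngai and Penot [19, Thm 6.2] start from a much weaker assumption: the norm is merely Fréchet differentiable off the origin. For a closed set $E$ with distance function $d_E$ and an open set $U$, they consider three conditions:

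- **(P)** every point of $U$ has a unique nearest point in $E$, and the projection is continuous on $U\setminus E$;
- **(D)** $d_E$ is continuously differentiable on $U\setminus E$;
- **(A)** $d_E$ is approximately convex at every point of $U\setminus E$.

They prove (P)⇒(D)⇒(A), with converses under further assumptions. The points of $E$ are left out, although the two notions of approximate convexity of sets studied in [19] concern precisely those points. Our question is whether the theorem can be extended to them.

For uniformly smooth norms it can (Corollary 4.2), and this is essentially known; compare [16, Lemma 3.1]. In general it cannot. In Section 3 we show that every snowflaked circle has a bi-Lipschitz copy in a fixed $C^\infty$ renorming of $c_0$ which satisfies (P) on a uniform tube. Its distance function is $C^\infty$ on the punctured tube.

In Section 4 we show that, for $C^2$ norms, $c_0$ is the only source of such curves. In its absence, (A) implies intrinsic approximate convexity for closed sets of finite topological dimension. The norm need not be uniformly smooth or strictly convex, and the set need not be locally compact. Section 5 shows that this fails for $C^1$ norms, and also for infinite dimensional sets, in spaces isomorphic to $\ell_2$.

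Two ingredients of our main construction are classical: the norm is a variant of the smooth norm on $c_0$ from [10], and the use of separate coordinates for each scale goes back to Assouad [2]. The role of monotone coordinates in best approximation for the supremum norm is also well known [1]. The new point is a differential inequality which matches each coordinate of the curve with the corresponding exponent in the norm. Other infinite dimensional phenomena are studied in the recent papers [17], on the regularity of solutions of eikonal equations, and [23], on higher smoothness of squared distance functions in Hilbert spaces.

The notions of approximate convexity we use are the following.

**Definition 1.1** ([18], [19]). A function $f:X\to\mathbb R$ is *approximately convex at* $\bar x$ if to each $\varepsilon>0$ corresponds $\delta>0$ such that
$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)+\varepsilon t(1-t)\|x-y\|$$
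for all $x,y\in B(\bar x,\delta)$ and $t\in[0,1]$. A set $E$ is *approximately convex at* $\bar x\in E$ if $d_E$ is. It is *intrinsically approximately convex at* $\bar x$ if this inequality for $f=d_E$ is required only when $x,y\in E$.

The last property is the weaker one, and it is unchanged by equivalent renorming.

## 2. Preliminaries

Throughout, $X$ is a real Banach space with unit sphere $S_X$, balls $B(x,r)$ are open, $E$ is a nonempty closed subset of $X$, and $d:=d_E$. Smoothness of a norm refers to $X\setminus\{0\}$, and $j(u)$ is the derivative of the norm at $u$. The dimension of a set means its covering dimension, unless Hausdorff dimension is specified.

The firm (Fréchet) normal cone $N^-(E,x)$ consists of those $x^*$ for which $\langle x^*,y-x\rangle\le o(\|y-x\|)$ as $y\to x$ in $E$. It is convex and norm closed. We use the following known facts.

**(F1)** [19, Cor. 4.7] In an Asplund space, in particular in a reflexive one, $E$ is intrinsically approximately convex at $\bar x$ if and only if for every $\varepsilon>0$ there is $\delta>0$ such that
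$$\langle x^*,y-x\rangle\le\varepsilon\|x^*\|\|y-x\|\qquad(x,y\in E\cap B(\bar x,\delta),\ x^*\in N^-(E,x)).$$

**(F2)** (Šmulyan; [8, Section I.1]) If the norm is Fréchet differentiable at $u\in S_X$, $\|x_n^*\|\le1$ and $\langle x_n^*,u\rangle\to1$, then $\|x_n^*-j(u)\|\to0$.

**(F3)** ([11]; [8, Section V.3]) If the norm has a locally uniformly continuous derivative and $X$ contains no isomorphic copy of $c_0$, then $X$ is superreflexive, hence reflexive.

**(F4)** [20, Chapter 5] The closed unit ball of a nonzero reflexive space has a strongly exposed point.

**(F5)** A continuous map $\sigma$ from the unit sphere of a $(2m+2)$-dimensional normed space into a metric space of dimension at most $m$ satisfies $\sigma(u)=\sigma(-u)$ for some $u$. Indeed, its image embeds in $\mathbb R^{2m+1}$ by the Menger–Nöbeling theorem [9], and the Borsuk–Ulam theorem applies.

The first lemma is a standard polygonal approximation.

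**Lemma 2.1.** *If a Jordan curve $E$ is intrinsically approximately convex at $\bar x$, then $\bar x$ is interior to a rectifiable subarc of $E$.*

*Proof.* Let $\delta$ correspond to $\varepsilon=1/2$, and let $x,y\in E\cap B(\bar x,\delta/3)$. Given $t\in(0,1)$, put $x_0=x$ and let $x_{n+1}$ be a point of $E$ nearest to $x_n+t(y-x_n)$. By induction, $x_n\in B(\bar x,\delta)$ and
$$\|x_{n+1}-y\|\le(1-t/2)\|x_n-y\|,\qquad\|x_{n+1}-x_n\|\le(3t/2)\|x_n-y\|.$$
The resulting polygonal path from $x$ to $y$ has length at most $3\|x-y\|$ and stays within $(3t/2)\|x-y\|$ of $E$. It lies in the closed convex hull of $E$, which is compact. Letting $t\to0$, Ascoli's theorem gives a path in $E$ from $x$ to $y$ with the same length bound.

Take $x,y$ close to $\bar x$ and on opposite sides of it. The path covers one of the two arcs between them. Being short, it covers the one containing $\bar x$, which therefore has finite length. □

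The next lemma shows that the implication (A)⇒(D) of [19] does not need uniform smoothness. The argument is in the spirit of [13].

**Lemma 2.2.** *Suppose $X$ is reflexive and its norm is Fréchet differentiable. Then (A) implies (D), and $\|d'\|=1$ on $U\setminus E$.*

*Proof.* At $w\in U\setminus E$ the Clarke and Fréchet subdifferentials of $d$ coincide [18, Thm 3.6]. They form a nonempty convex set, which lies in $S_{X^*}$ by [5, Prop. 1.4]. Since $X^*$ is strictly convex, this set is a singleton. Hence $d$ is Gâteaux differentiable on $U\setminus E$ and $d'$ is norm-to-weak* continuous [6, Props. 2.1.5, 2.2.4].

Choose $u\in S_X$ with $\langle d'(w),u\rangle=1$. If $w_n\to w$, then $\langle d'(w_n),u\rangle\to1$, so $d'(w_n)\to d'(w)$ in norm by (F2). □

Assertion (a) below is a local form of Vlasov's almost convexity [24]. Maps as in (b) are surveyed in [1].

**Lemma 2.3.** *Let $\bar x\in E$. Suppose $d$ is $C^1$ with $\|d'\|=1$ on $\Omega:=B(\bar x,3R)\setminus E$, and let $0<\eta<1/2$.*

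(a) *For each $w\in B(\bar x,R)\setminus E$ there is $u$ with $\|u\|\le1$ and $d(w+Ru)\ge d(w)+(1-\eta)R$.*

(b) *There is a continuous map $Q:B(\bar x,R)\to E$ with $\|Q(w)-w\|\le d(w)/(1-\eta)$.*

*Proof.* A partition of unity gives a locally Lipschitz field $V$ on $\Omega$ with $\|V\|\le1$ and $\langle d',V\rangle\ge1-\eta$. A trajectory of $\pm V$ with finite lifetime converges to a boundary point of $\Omega$. Along $V$ the function $d$ increases at rate at least $1-\eta$, so the trajectory from $w$ exists up to time $R$. This gives (a).

The trajectory of $-V$ from $w$ has lifetime at most $d(w)/(1-\eta)<2R$. Its limit $Q(w)$ therefore belongs to $E$ and satisfies the bound in (b). Put $Q(w)=w$ on $E$. The bound gives continuity at the points of $E$.

If $w\notin E$ and $\delta>0$, choose a time at which $d<\delta$ on the trajectory from $w$. At that time the trajectories from all $w'$ near $w$ are within $\delta$ of it. The remaining lengths of the two trajectories are at most $2\delta$ and $4\delta$. Hence $\|Q(w')-Q(w)\|\le7\delta$. □

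Finally, we fix an even convex $C^\infty$ function $\theta\ge0$ on $\mathbb R$ which vanishes near $0$ and satisfies $\theta(t)\ge|t|-1$, with equality for $|t|\ge2$. It is obtained by mollifying $\max(|t|-1,0)$.

## 3. Smooth distance functions and fractal curves

Let $Y$ be a Banach space with a $C^k$ norm, $1\le k\le\infty$. The main case is $Y=\{0\}$, $k=\infty$. We regard $\mathbb C$ as the Euclidean plane and index the coordinates of $c_0$ by the even integers $p\ge2$. On $X:=Y\times\mathbb C\times c_0$ put
$$\Phi(y,z,x):=\theta(\|y\|)+|z|^2+\sum_p x_p^{\,p}.$$
The series and all its derivatives converge locally uniformly, since near any point $|x_p|\le1/2$ for all large $p$. So $\Phi$ is even, convex and $C^k$.

We endow $X$ with the equivalent norm whose unit ball is $\{\Phi\le1\}$. On the unit sphere, convexity gives $\langle\Phi'(v),v\rangle\ge1$. Hence this norm is $C^k$ by the implicit function theorem. Moreover,
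$$\max(|z|,\|x\|_\infty)\le\|(0,z,x)\|\le2\max(|z|,\|x\|_\infty).\tag{3.1}$$
Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$, with arc distance $|s-t|$.

**Theorem 3.1.** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(1)=1$. There is a map $\gamma:\mathbb T\to X$ such that, with $E:=\gamma(\mathbb T)$ and $U:=\{d_E<1/100\}$:*

(a) *$\frac17\,\omega(|s-t|)\le\|\gamma(s)-\gamma(t)\|\le7\,\omega(|s-t|)$ for all $s,t\in\mathbb T$;*

(b) *condition (P) holds;*

(c) *$d_E$ and $\gamma^{-1}\circ P_E$ are $C^k$ on $U\setminus E$, where $P_E$ is the projection.*

*Proof.* For $n\ge0$ put $\lambda_n:=2^{-n}$ and $\kappa_n:=\lambda_n\omega(\lambda_n)$. Let $I_n$ be the set of even integers in $[16/\kappa_n,32/\kappa_n)$. These sets are disjoint because $\kappa_{n+1}\le\kappa_n/2$, and $I_n$ has at least $8/\kappa_n-1\ge7/\lambda_n$ elements. Choose equally spaced points $(t_p)_{p\in I_n}$ on $\mathbb T$; their spacing is less than $\lambda_n$. Define
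$$g_p(t):=\omega(\lambda_n)\arctan\frac{\sin(t-t_p)}{\lambda_n}\qquad(p\in I_n),$$
and $g_p:=0$ for the remaining $p$. Since $\|g_p\|_\infty\to0$, we may set
$$\gamma(t):=\big(0,\ e^{it},\ (g_p(t))_p\big).$$

*Proof of (a).* Let $\delta:=|s-t|>0$. By monotonicity and concavity of $\omega$, for $p\in I_n$,
$$|g_p(s)-g_p(t)|\le\omega(\lambda_n)\min(\pi,\delta/\lambda_n)\le\pi\omega(\delta).$$
Also $|e^{is}-e^{it}|\le\min(\delta,2)\le2\omega(\delta)$. The upper bound follows from (3.1).

If $\delta\ge1$, the lower bound follows from $|e^{is}-e^{it}|\ge2\delta/\pi\ge2\omega(\delta)/\pi$. If $\delta<1$, choose $n$ with $\lambda_n\le\delta<2\lambda_n$, and $p\in I_n$ with $t_p$ on the short arc between $s$ and $t$. Then $g_p(s)g_p(t)\le0$, and one of $s,t$ is at distance between $\delta/2$ and $1$ from $t_p$. Thus
$$|g_p(s)-g_p(t)|\ge\omega(\lambda_n)\arctan(1/\pi)\ge\omega(\delta)/7.$$

*A differential inequality.* We claim that
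$$|g_p''|\le\frac p4\,(g_p')^2+\frac{32}p.\tag{3.2}$$
Let $p\in I_n$ and drop the index $n$. Write $s=\sin(t-t_p)$, $c=\cos(t-t_p)$ and $g_p=h(s)$. Then
$$h'=\frac{\kappa}{\lambda^2+s^2}\ge\frac\kappa2,\qquad h''=-\frac{2s}\kappa(h')^2,\qquad g_p'=h'c,\qquad g_p''=h''c^2-h's.$$
Hence $|h''c^2|\le2(g_p')^2/\kappa$, while
$$|h's|\le h'c^2+h's^2\le2(g_p')^2/\kappa+\kappa.$$
Since $16/p\le\kappa<32/p$, inequality (3.2) follows.

*Proof of (b).* Put $G(w,\rho,t):=\Phi((w-\gamma(t))/\rho)$ for $w=(y,z,x)\in X$ and $\rho>0$. Thus
$$G=\theta(\|y\|/\rho)+\rho^{-2}|z-e^{it}|^2+\sum_pa_p^{\,p},\qquad a_p:=\frac{x_p-g_p(t)}\rho.$$
Locally in $(x,\rho)$ we have $|a_p|\le1/2$ for all large $p$ and all $t$. The derivative of order $l$ of $g_p$ is $O(\lambda_n^{-l})$, hence $O(p^l)$. So the derivatives of order $l$ of $a_p^p$ in $(x,\rho,t)$ are locally $O(p^{2l}2^{-p})$. Therefore the series is $C^\infty$ and may be differentiated termwise.

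Fix $w\in U\setminus E$, let $\rho:=d(w)$, and put $H(t):=G(w,\rho,t)-1$. Then $H\ge0$, and the zeros of $H$ are the parameters of the nearest points. There is at least one zero, by compactness. All zeros lie in the arc
$$J:=\{t:|z-e^{it}|\le\rho\},$$
whose length is at most $\pi\rho$.

At a zero of $H$ we have $|a_p|\le1$, and the oscillation of $g_p$ is at most $\pi$. So $\rho|a_p|\le\rho+\pi<3.2$ for all $t$. If $g_p\ne0$, then $p\ge16$, and (3.2) gives
$$\partial_t^2(a_p^p)\ge\frac{p\,a_p^{p-2}(g_p')^2}{\rho^2}\Big(p-1-\frac p4\rho|a_p|\Big)-\frac{32}\rho|a_p|^{p-1}\ge-\frac{32}\rho|a_p|^{p-1}.$$
Separating the cases $|a_p|\ge1/2$ and $|a_p|<1/2$, we get
$$\sum_p|a_p|^{p-1}\le2G+1=2H+3.$$
On $J$ we also have $\partial_t^2|z-e^{it}|^2=2\operatorname{Re}(ze^{-it})\ge2(1-\rho)$. Consequently
$$H''+\frac{64}\rho H\ge\frac{2-98\rho}{\rho^2}>0\quad\text{on }J.\tag{3.3}$$

Suppose $H$ has two zeros $\tau_1<\tau_2$ in $J$, and let $M$ be its maximum between them. There $H''\ge-64M/\rho$, so
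$$M\le\frac{(\tau_2-\tau_1)^2}8\cdot\frac{64M}\rho\le8\pi^2\rho\,M.$$
As $8\pi^2\rho<1$, we obtain $H=0$ on $[\tau_1,\tau_2]$, contrary to (3.3). So the nearest point $\gamma(\tau(w))$ is unique. It depends continuously on $w$ because $E$ is compact.

*Proof of (c).* The continuous map $w\mapsto(d(w),\tau(w))$ solves the system $G=1$, $\partial_tG=0$. Both equations are $C^k$, since the term involving $y$ does not depend on $t$. The Jacobian determinant in $(\rho,t)$ equals $\partial_\rho G\cdot\partial_t^2G$. Here $\partial_\rho G\le-1/\rho$, and $\partial_t^2G>0$ by (3.3). The implicit function theorem completes the proof. □

**Corollary 3.2.** *There is an equivalent $C^\infty$ norm on $c_0$ with the following property. For each $q\in(1,\infty]$ there is a Jordan curve $E$ of Hausdorff dimension $q$ such that (P) holds on $U=\{d_E<1/100\}$ and $d_E$ is $C^\infty$ on $U\setminus E$. This curve has no rectifiable subarc and is intrinsically approximately convex at none of its points.*

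*Proof.* Take $Y=\{0\}$, so that $X$ is isomorphic to $c_0$. Take $\omega(s)=s^{1/q}$ if $q<\infty$, and $\omega(s)=\sum_{n\ge1}2^{-n}s^{1/n}$ if $q=\infty$. Assertion (a) gives the Hausdorff dimension. Since $\omega(s)/s\to\infty$ as $s\to0$, it also shows that every subarc has infinite length. Now apply Lemma 2.1. □

## 4. Intrinsic approximate convexity of finite dimensional sets

A $C^2$ norm on a reflexive space need not be uniformly smooth, but it is so on suitable slices of its ball. We show that a finite dimensional set has enough normals for one such slice, together with its opposite, to control all of them.

For $g\in S_{X^*}$ and $0<\beta<1$ put
$$\mu_{g,\beta}(s):=\sup\{\|u+h\|+\|u-h\|-2\|u\|:\ \|u\|\le1,\ \langle g,u\rangle>1-\beta,\ \|h\|\le s\}.$$
This function is continuous, and $\mu_{-g,\beta}=\mu_{g,\beta}$. We shall use the assumption

**(H)** $X$ is reflexive, its norm is Fréchet differentiable, $\bar x\in E$, and (A) holds for $U=B(\bar x,3R)$.

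Under (H), Lemmas 2.2 and 2.3 apply.

**Lemma 4.1.** *Assume (H), and let $\mu:=\mu_{g,\beta}$.*

(a) *If $w\in B(\bar x,R)\setminus E$ and $\|d'(w)-g\|<\beta$, then*
$$d(y)\ge d(w)+\langle d'(w),y-w\rangle-R\mu(\|y-w\|/R)\qquad(y\in X).$$

(b) *If $x\in E\cap B(\bar x,R)$, $x^*\in N^-(E,x)\cap S_{X^*}$ and $\|x^*-g\|<\beta$, then*
$$\langle x^*,y-x\rangle\le R\mu(\|y-x\|/R)\qquad(y\in E).$$

*Proof.* (a) Let $f:=d'(w)$. Lemma 2.3(a) gives $u_n$ in the closed unit ball with $d(w+Ru_n)\to d(w)+R$. As $d$ is 1-Lipschitz, $d(w+su_n)\to d(w)+s$ for every $s\in(0,R)$. Fréchet differentiability at $w$ then forces $\langle f,u_n\rangle\to1$. In particular $\langle g,u_n\rangle>1-\beta$ for large $n$. With $h:=(y-w)/R$ we get
$$d(y)\ge d(w+Ru_n)-R\|u_n-h\|\ge d(w+Ru_n)-R\big(2+\mu(\|h\|)-\langle f,u_n+h\rangle\big).$$
Let $n\to\infty$.

(b) Choose $u\in S_X$ with $\langle x^*,u\rangle=1$. For $y\in E$ with $\|y-x\|\le2t$,
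$$\|x+tu-y\|\ge t-\langle x^*,y-x\rangle\ge t-o(t).$$
The other points of $E$ are farther than $t$ from $x+tu$. Thus $d(x+tu)/t\to1$ as $t\to0_+$. The mean value theorem gives points $w_n\to x$ outside $E$ with $\langle d'(w_n),u\rangle\to1$. By (F2), $d'(w_n)\to x^*$. Apply (a) at $w_n$ and pass to the limit. □

**Corollary 4.2.** *If the norm is uniformly smooth and (A) holds, then $E$ is approximately convex at each $\bar x\in E\cap U$.*

*Proof.* Assumption (H) holds for some $R$, and all the functions $\mu_{g,1/2}$ are bounded by a single function $\mu(s)=o(s)$. So the inequality of Lemma 4.1(a) holds with this $\mu$ for every $w\in B(\bar x,R)$, if $d'(w)$ is read as $0$ when $w\in E$. For $w=(1-t)x_1+tx_2$, apply it to $y=x_1$ and $y=x_2$, and add with weights $1-t$ and $t$. □

The next two lemmas replace uniform smoothness.

**Lemma 4.3.** *Assume (H), and suppose $E$ has dimension at most $m$. For each $x\in E\cap B(\bar x,R/2)$ there is a subspace $L_x\subset X$ with $\dim L_x\le2m+1$ and $L_x^\perp\subset N^-(E,x)$.*

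*Proof.* Let $T\subset X$ be the polar cone of $N^-(E,x)$, and let $L_x$ be its linear span. By reflexivity and the bipolar theorem, $N^-(E,x)$ is the polar of $T$. It therefore contains $L_x^\perp$.

Suppose $L_x$ contains a subspace $L$ of dimension $2m+2$. Put $r:=R/2$ and let $u\in S_L$. If $d(x+ru)=r$, then $\|ru-(y-x)\|\ge r$ for all $y\in E$, and differentiability of the norm gives $j(u)\in N^-(E,x)$. If also $d(x-ru)=r$, then $-j(u)\in N^-(E,x)$ as well. In that case $j(u)$ vanishes on $T$, hence at $u$, which is absurd.

By compactness of $S_L$, there is thus $\eta\in(0,1/2)$ such that
$$d(x+ru)+d(x-ru)<2r(1-\eta)\qquad(u\in S_L).$$
Take $Q$ from Lemma 2.3(b) and put $\sigma(u):=Q(x+ru)$. Then
$$\|\sigma(u)-\sigma(-u)\|\ge2r-\frac{d(x+ru)+d(x-ru)}{1-\eta}>0$$
for every $u\in S_L$. This contradicts (F5). □

**Lemma 4.4.** *Suppose $X$ is reflexive and $j$ is locally uniformly continuous. For every finite dimensional subspace $L\ne X$ there are $g\in L^\perp\cap S_{X^*}$ and $\beta\in(0,1)$ such that $\mu_{g,\beta}(s)=o(s)$ as $s\to0$. If $j$ is locally Lipschitz, one can obtain $\mu_{g,\beta}(s)=O(s^2)$.*

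*Proof.* By (F4), some unit functional $g\in L^\perp=(X/L)^*$ strongly exposes a point of the unit ball of $X/L$. If $\|u_n\|\le1$ and $\langle g,u_n\rangle\to1$, then $(u_n)$ converges modulo $L$. Since $L$ is finite dimensional, $(u_n)$ has a convergent subsequence. Hence the face
$$K:=\{u\in S_X:\langle g,u\rangle=1\}$$
is compact, and each of its neighborhoods contains a slice of the ball defined by $g$.

By compactness there is $r\in(0,1/4)$ such that $j$ has a common modulus of continuity $\nu$ on the balls $B(v,2r)$, $v\in K$. In the locally Lipschitz case $\nu$ can be taken linear. Choose $\beta$ so that the corresponding slice lies within distance $r$ of $K$. For $u$ in that slice and $\|h\|<r$,
$$\|u+h\|+\|u-h\|-2\|u\|=\int_0^1\langle j(u+sh)-j(u-sh),h\rangle\,ds\le\nu(2\|h\|)\|h\|.\qquad\square$$

**Theorem 4.5.** *Suppose $X$ contains no isomorphic copy of $c_0$ and its norm has a locally uniformly continuous derivative. Let $E$ be a closed set of finite dimension satisfying (A). Then $E$ is intrinsically approximately convex at every $\bar x\in E\cap U$.*

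*If the derivative is locally Lipschitz, in particular if the norm is $C^2$, then for each such $\bar x$ there are $C,\delta>0$ with*
$$\langle x^*,y-x\rangle\le C\|x^*\|\|y-x\|^2\qquad(x,y\in E\cap B(\bar x,\delta),\ x^*\in N^-(E,x)).\tag{4.1}$$

*Proof.* By (F3), assumption (H) holds for some $R$. If $\dim X<\infty$, the functions $\mu_{g,1/2}$ are $o(s)$, respectively $O(s^2)$, uniformly in $g$. Both conclusions then follow from Lemma 4.1(b) with $g=x^*$, and (F1). So assume $\dim X=\infty$.

Consider any sequences $x_n\to\bar x$ in $E$ and $x_n^*\in N^-(E,x_n)\cap S_{X^*}$. Let $L_n:=L_{x_n}$ be given by Lemma 4.3. Passing to a subsequence, we may assume that the $L_n$ have a common dimension $l$, and have Auerbach bases $(v_{n,i})_{i\le l}$ such that $v_{n,i}\to v_i$ weakly for each $i$.

Apply Lemma 4.4 to the span of the $v_i$, obtaining $g$, $\beta$ and $\mu:=\mu_{g,\beta}$. Then
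$$\operatorname{dist}(g,L_n^\perp)=\|g|_{L_n}\|\le\sum_{i\le l}|\langle g,v_{n,i}\rangle|\longrightarrow0.$$
So there are $g_n\in L_n^\perp$ converging to $g$ in norm. Both $g_n$ and $-g_n$ are firm normals at $x_n$, and therefore so are
$$f_n^\pm:=\pm g_n+\tfrac\beta4\,x_n^*.$$
For large $n$ we have $\|f_n^\pm\mp g\|\le\beta/3$. Hence $\|f_n^\pm\|\le2$, and $f_n^\pm/\|f_n^\pm\|$ lies within $2\beta/3$ of $\pm g$. Lemma 4.1(b) gives
$$\langle f_n^\pm,y-x_n\rangle\le2R\mu(\|y-x_n\|/R)\qquad(y\in E).$$
Adding these two inequalities cancels $g_n$. Thus, along the subsequence,
$$\langle x_n^*,y-x_n\rangle\le\frac{8R}\beta\,\mu(\|y-x_n\|/R)\qquad(y\in E).\tag{4.2}$$

If the criterion in (F1) failed, we could choose the sequences above, a number $\varepsilon>0$ and points $y_n\to\bar x$ in $E$ with $\langle x_n^*,y_n-x_n\rangle>\varepsilon\|y_n-x_n\|$. This contradicts (4.2), since $\mu(s)=o(s)$. If (4.1) failed, we could arrange $\langle x_n^*,y_n-x_n\rangle>n\|y_n-x_n\|^2$, which contradicts (4.2) when $\mu(s)=O(s^2)$. □

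Together, Theorems 3.1 and 4.5 give a characterization.

**Corollary 4.6.** *Let $2\le k\le\infty$, and let $X$ be a Banach space admitting an equivalent $C^k$ norm. The following are equivalent.*

(a) *$X$ contains no isomorphic copy of $c_0$.*

(b) *For every equivalent $C^k$ norm, every closed finite dimensional set $E$ which satisfies (A) on some open $U\supset E$ is intrinsically approximately convex at each of its points.*

(c) *For every equivalent $C^k$ norm, every Jordan curve $E$ which satisfies (P) on some open $U\supset E$, with $d_E$ of class $C^k$ on $U\setminus E$, is rectifiable.*

*Proof.* (a)⇒(b) is Theorem 4.5.

(b)⇒(c) follows from (D)⇒(A), Lemma 2.1 and compactness.

(c)⇒(a) Suppose $(e_n)\subset X$ is equivalent to the basis of $c_0$, and let $(e_n^*)\subset X^*$ be a bounded biorthogonal sequence. The dual ball of a space with a smooth norm is weak* sequentially compact [14]. After passing to subsequences, we may therefore assume that $(e_n^*)$ converges weak*. Then
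$$x\mapsto\sum_n\langle e_{2n}^*-e_{2n+1}^*,x\rangle e_{2n}$$
is a bounded projection onto a copy of $c_0$. Its kernel $Y$ inherits a $C^k$ norm, and $X$ is isomorphic to $Y\times\mathbb C\times c_0$. Theorem 3.1 with $\omega(s)=\sqrt s$ now contradicts (c). □

## 5. Approximate convexity and renormings of Hilbert space

We now show that the other two assumptions of Theorem 4.5 cannot be omitted. In this section $|\cdot|$ is the Hilbert norm, $(e_n)_{n\ge1}$ is the usual basis of $\ell_2$, and $r_n:=2^{-n}/10$. Both examples satisfy (P), hence also (D) and (A).

**Proposition 5.1.** *There are an equivalent uniformly convex $C^1$ norm on $\mathbb R\times\ell_2$ and a compact arc $E$ such that (P) holds on $\{d_E<1\}$, while $E$ is not intrinsically approximately convex at $0\in E$.*

*Proof.* For $0\le s<1$, $|t|<1$ and $y\in\ell_2$ put
$$M(s,y):=\Big(s+\sum_n\min(1,s/r_n^2)\,y_n^2\Big)^{1/2},\qquad D(t,y):=\operatorname{sgn}(t)\big(1+\sqrt{|t|}\big)M(|t|,y),$$
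$$\Psi(t,y):=\int_0^tD(s,y)\,ds,\qquad\Phi(t,y):=2t^2+2|y|^2+\Psi(t,y).$$
The function $M$ is nondecreasing in $s$, tends to $0$ as $s\to0$, and is convex and 1-Lipschitz in $y$. So $D$ is continuous, nondecreasing in $t$ and 2-Lipschitz in $y$.

For $s>0$, the gradient $\nabla_yM$ is $s^{-1/2}$-Lipschitz in $y$, and $|\partial M/\partial y_n|\le s^{-1/2}|y_n|$. It follows that $\Psi$ is $C^1$ and convex in $y$, that $\nabla_y\Psi$ is 2-Lipschitz in $t$ and 3-Lipschitz in $y$, and that
$$|\partial\Phi/\partial y_n|\le7|y_n|.\tag{5.1}$$
For $v=(t,y)$ and $v'=(t',y')$, these properties give
$$\langle\nabla\Psi(v)-\nabla\Psi(v'),v-v'\rangle\ge-4|t-t'||y-y'|\ge-2|v-v'|^2.$$
Thus $\Phi$ is even, $C^1$, strongly convex, and Lipschitz on bounded subsets of its domain. The set $\{\Phi\le1\}\subset\{|v|^2\le1/2\}$ is therefore the unit ball of an equivalent uniformly convex $C^1$ norm.

Let $b\ge0$ be a $C^\infty$ function supported in $[-1,1]$, with $b(0)>0$ and $|b'|,|b''|\le c:=1/20$. Put
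$$g(\tau):=\sum_nr_n\,b\Big(\frac{\tau-2^{-n}}{r_n}\Big)e_n,\qquad E:=\{(\tau,g(\tau)):|\tau|\le1\}.$$
The $n$-th term is supported in $J_n:=[2^{-n}-r_n,2^{-n}+r_n]$, and the concentric intervals of radius $3r_n$ are disjoint. So $g$ is $c$-Lipschitz. The points $(2^{-n}\pm r_n,0)$ lie in $E$, while their midpoint is at Hilbert distance at least $r_nb(0)/2$ from $E$. Hence $E$ is not intrinsically approximately convex at $0$.

Let $w=(w_0,w_1)$ with $\rho:=d(w)\in(0,1)$. For $|t|<1$ put
$$\tau:=w_0-\rho t,\qquad y(t):=\frac{w_1-g(\tau)}\rho,\qquad F(t):=\Phi(t,y(t)).$$
The nearest points correspond to the minimizers of $F$ on the interval where $|\tau|\le1$. Since $E$ is compact, (P) follows once we show that $F$ first strictly decreases and then strictly increases.

For $\tau\ne0$,
$$F'(t)=4t+D(t,y)+\langle\nabla_y\Phi(t,y),g'(\tau)\rangle.$$
If $\tau$ lies in no $J_n$, this has the sign of $t$. The same is true if $\tau\in J_n$ and $|t|\ge r_n^2$, because then $|D|\ge|y_n|$ and (5.1) applies.

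In the remaining case, $|w_0-2^{-n}|<2r_n$. This is possible for at most one $n$, and it suffices to prove that $F$ is then strictly convex on $[-r_n^2,r_n^2]$. On that interval only the $n$-th term of $g$ occurs, and $M(|t|,y)\ge\sqrt{|t|}\,|y_n|/r_n$. So at interior points $t\ne0$, the lower right derivative of $D$ in $t$ is at least $|y_n|/(2r_n)$. Using the Lipschitz bounds and (5.1), the lower right derivative of the continuous function $F'$ is at least
$$4+\frac{|y_n|}{2r_n}-2c-c(2+7c)-\frac{7c\rho|y_n|}{r_n}>3.$$
Hence $F'$ is strictly increasing there. □

**Proposition 5.2.** *There are an equivalent $C^\infty$ norm on $\ell_2\times\mathbb R$ and a Lipschitz function on $\ell_2$ whose epigraph $E$ satisfies (P) on $\{d_E<1\}$ but is not intrinsically approximately convex at $0\in E$.*

*Proof.* Let $\chi:\ell_2\to[0,1]$ be a radial $C^\infty$ function, equal to $1$ for $|v|\le1/4$ and to $0$ for $|v|\ge1/2$. Put
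$$\psi_n(v):=\chi(v)\Big(\sqrt{|v|^2+r_n^2}-r_n\Big).$$
These functions are convex for $|v|\le1/4$ and have uniformly bounded Hessians elsewhere. So for a small $\eta\in(0,1)$ the locally finite sum
$$\varphi(v):=|v|^2+\eta\sum_n\big(\psi_n(v-e_n)+\psi_n(v+e_n)\big)$$
has Hessian at least the identity. It is even, $C^\infty$ and Lipschitz on bounded sets, and $\nabla\varphi(-e_n)=-2e_n$. We use the $C^\infty$ norm with unit ball $\{(v,t):\varphi(v)+\theta(t)\le10\}$.

Let $b\ge0$ be a $C^\infty$ function on $\ell_2$ supported in the closed unit ball, with $b(0)>0$ and with first and second derivatives bounded by $c:=\eta/10$. Put $q_n:=4r_ne_n$ and
$$f_0(z):=2\|z\|_\infty,\qquad f(z):=f_0(z)+\sum_nr_n\,b\Big(\frac{z-q_n}{r_n}\Big).$$
The Hilbert balls $B(q_n,2r_n)$ are disjoint, and $f_0(z)=2z_n$ on the $n$-th one. So $f-f_0$ is nonnegative and $c$-Lipschitz, and $f$ is 3-Lipschitz.

Let $E$ be the epigraph of $f$. The midpoint of the two graph points over $q_n\pm r_ne_n$ lies $r_nb(0)$ below the graph. Its Hilbert distance from $E$ is thus at least $r_nb(0)/4$. Hence $E$ is not intrinsically approximately convex at $0$.

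Let $w=(y,t)$ with $\rho:=d(w)\in(0,1)$, and put
$$H(z):=f(z)+\rho\,\varphi\Big(\frac{z-y}\rho\Big).$$
We claim that all minimizing sequences of $H$ converge to one point $\bar z$. Let $z^0$ be the minimizer of the strongly convex function obtained by replacing $f$ with $f_0$. If $f(z^0)=f_0(z^0)$, the claim follows from $f\ge f_0$.

Otherwise $|z^0-q_n|<r_n$ for some $n$. Then $\nabla\varphi((z^0-y)/\rho)=-2e_n$, so $z^0-y=-\rho e_n$. Since $f_0(z)\ge2z_n$ everywhere,
$$H(z^0+\rho v)-H(z^0)\ge\rho\big(|v|^2+\eta\psi_n(v)-c|v|\big).$$
For $|v|\ge r_n$ the right side is at least $\rho c|v|$: use $\psi_n(v)\ge(\sqrt2-1)|v|$ when $r_n\le|v|\le1/4$, and $|v|^2\ge|v|/4$ otherwise. On the ball $|v|\le r_n$, the function $v\mapsto H(z^0+\rho v)/\rho$ is strongly convex, since its Hessian is bounded below by
$$2+\frac{\eta}{2^{3/2}r_n}-\frac{\rho c}{r_n}\ge2.$$
This proves the claim.

Put $\bar v:=(\bar z-y)/\rho$. From $H(\bar z)\le H(y)$ we get $|\bar v|^2\le\varphi(\bar v)\le3|\bar v|$, so $\varphi(\bar v)\le9$. Therefore $u:=(\bar v,11-\varphi(\bar v))$ is a unit vector. The point $w+\rho u$ cannot be interior to $E$, which means that
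$$\min H\ge t+11\rho.$$

Now let $(z^i,s_i)\in E$ be any sequence whose distances $\rho_i$ from $w$ tend to $\rho$. Since $\theta(s)\ge s-1$,
$$s_i+\rho_i\,\varphi\Big(\frac{z^i-y}{\rho_i}\Big)\le t+11\rho_i.$$
Hence $(s_i-f(z^i))+H(z^i)\le\min H+o(1)$. By the claim, $(z^i,s_i)\to(\bar z,f(\bar z))$. So the nearest point exists and is unique. Projections of points tending to $w$ form such a sequence, so the projection is continuous at $w$. □

**Remark 5.3.** Two questions are not settled here. The first is whether, in Theorem 4.5, $d_E$ itself must be approximately convex at $\bar x$ for the given norm. The second is whether a non-rectifiable Jordan curve can satisfy (P) on a neighborhood for a $C^1$ norm on a space without $c_0$; the arc of Proposition 5.1 is rectifiable.
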